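\documentclass[reqno, 12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks[4]

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ii}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Exact MDP conditions for the chi-square statistics]
{Necessary and sufficient conditions for the moderate deviation principle for the chi-square statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find necessary and sufficient conditions for the standardized Pearson chi-square statistic to satisfy the moderate deviation principle, with no restriction on the number of cells or on their probabilities. We also obtain the logarithmic asymptotics of the upper tail at and beyond the boundary of the Gaussian zone.
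\end{abstract}

\keywords{Pearson chi-square statistic, moderate deviation principle, Poissonization.}
\subjclass[2020]{60F10, 62E20, 62G20}
\maketitle

\section{Introduction}
Pearson's test is often applied to alphabets that grow with the sample and whose letters have very unequal probabilities. At small significance levels, one then needs to know how far into the tail the statistic behaves like a normal random variable.

For each $n\ge2$, let $X_{1,n},\dots,X_{n,n}$ be independent with
$$
\pp(X_{k,n}=i)=p_n(i)>0,\qquad i=1,\dots,m_n,
$$
where $m_n\ge2$, and let $\hat p_n(i)$ be the proportion of these observations equal to $i$. The Pearson statistic is
$$
\chi_n^2=n\sum_{i=1}^{m_n}\frac{(\hat p_n(i)-p_n(i))^2}{p_n(i)}.
$$
Write $p_{min}$ and $p_{max}$ for the extreme cell probabilities. Given a scale $b_n\to\infty$ and a norming sequence $s_n>0$, we ask when
\begin{equation}\label{U}
\lim_{n\to\infty}\frac1{b_n^2}\log\pp\left(\frac{\chi_n^2-\ee\chi_n^2}{b_ns_n}>r\right)=-\frac{r^2}2\qquad\text{for every } r>0 .
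\end{equation}

Asymptotic normality for growing alphabets was studied by Holst \cite{Holst}, Morris \cite{Morris}, and Rempa{\l}a and Weso{\l}owski \cite{RW}, among others. Kallenberg \cite{K} obtained Gaussian logarithmic asymptotics in a zone reaching $b_n=o(\sqrt{m_n})$ when $p_{min}\asymp1/m_n$ and $m_n=o(\sqrt n)$. Mirakhmedov \cite{M20}, \cite[Theorem 4.4]{M22a} showed, for general cell probabilities, that the tail is equivalent to the normal tail in a zone contained in $b_n=o(\min\{n^{1/6},p_{max}^{-1/4}\})$. If $\inf_n np_{min}>0$, his zone is $b_n=o(\min\{m_n^{1/6},p_{max}^{-1/4}\})$. Yu and Miao \cite{YM} proved (\ref{U}) with $s_n=\sqrt{2m_n}$ under the conditions
\begin{equation}\label{YM}
\frac{b_n^2}{\log n}\to\infty,\qquad \frac{m_n}{b_n^2}\to\infty,\qquad \frac{nm_np_{min}^2}{b_n^4}\to\infty .
\end{equation}

For the uniform distribution, the Gaussian behavior is known to break down further out. Mirakhmedov \cite[Proposition 3.1]{M22b} proved this for $m_n\ge\sqrt n$ at scales of larger order than $(n^2/m_n)^{1/6}\log^{2/3}(m_n^2/n)$, which leaves a gap above his positive results. Gupta and Price \cite{GP} gave positive and negative results for $m_n\asymp n$. Kolodzei \cite{Ko} studied large deviations of symmetric decomposable statistics without Cram\'er's condition.

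In this paper we determine exactly when (\ref{U}) holds. The criterion applies to all cell probabilities, all moderate scales and every norming of order at least the standard deviation. We also find what replaces (\ref{U}) when the least likely cell starts to affect the tail.

Our proofs use the martingale representation of $\chi_n^2$ from \cite{RW,YM} and the classical device of Poissonization. The competition between a Gaussian sum and one large summand, and the truncation used to study it, go back to Nagaev \cite{N}; see also Brosset, Klein, Lagnoux and Petit \cite{BKLP}. For sums of an i.i.d.\ sequence, an exact criterion for moderate deviations is given by Eichelsbacher and L\"owe \cite{EL}.

\section{Main results}
Put
$$
\lambda_i=np_n(i),\qquad \lambda=np_{min},\qquad a_i=\frac1{\lambda_i}-\frac{m_n}n,\qquad v_n=\sum_{i=1}^{m_n}\lambda_ia_i^2 .
$$
Then $\ee\chi_n^2=m_n-1$ and
$$
\sigma_n^2:=\operatorname{Var}(\chi_n^2)=2(m_n-1)(1-1/n)+v_n .
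$$
We consider sequences such that
\begin{equation}\label{stand}
b_n\to\infty,\qquad b_n^2=o(n),\qquad \sigma_n=O(s_n).
\end{equation}
The last requirement is void for $s_n=\sigma_n$. Define
$$
t_n=b_ns_n,\qquad \theta_n=\frac{b_n}{s_n},\qquad \alpha_i=\theta_na_i,\qquad \beta_i=\frac{\theta_n}{\lambda_i},
$$
$$
g_n=\#\{i:\beta_i\le1\},\qquad
\Gamma_n=\left(1+\sqrt{\lambda t_n}\right)\log\left(1+\sqrt{t_n/\lambda}\right).
$$
We say that the \emph{full MDP} holds if $(\chi_n^2-\ee\chi_n^2)/t_n$ satisfies the large deviation principle on $\rr$ with speed $b_n^2$ and rate function $x^2/2$.

\begin{thm}\label{thm1}
Let the cell probabilities be arbitrary and assume (\ref{stand}).

{\rm(i)} Relation (\ref{U}) holds if and only if the following three conditions hold:
\begin{equation}\label{C1}
\Gamma_n/b_n^2\to\infty;\tag{C1}
\end{equation}
for all $\eps>0$ and $K>0$,
\begin{equation}\label{C2}
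\sum_{i:\,|\alpha_i|>\eps}\lambda_i\,e^{K(\alpha_i^+\wedge b_n^2)}+\sum_{i:\,\beta_i>\eps}\lambda_i^2\,e^{K(\beta_i\wedge b_n^2)}=o(b_n^2);\tag{C2}
\end{equation}
and
\begin{equation}\label{C3}
\frac1{s_n^2}\Big(2g_n+\sum_{i:\,|\alpha_i|\le1}\lambda_ia_i^2\Big)\to1.\tag{C3}
\end{equation}

{\rm(ii)} The full MDP holds if and only if the same conditions hold with $|\alpha_i|$ in place of $\alpha_i^+$.
\end{thm}

\begin{rem}
Condition (\ref{C1}) says that overloading the least likely cell costs more than a Gaussian deviation. Condition (\ref{C2}) is an exponential Lindeberg condition for single observations and for coinciding pairs. Condition (\ref{C3}) identifies the truncated variance.
\end{rem}

Unless both $b_n$ and $\lambda\sigma_n$ are of smaller than logarithmic order, the criterion reduces to one explicit bound on $b_n$.

\begin{cor}\label{cor}
Let $s_n=\sigma_n$, $b_n\to\infty$ and $\log\sigma_n=O(b_n+np_{min}\sigma_n)$. Then (\ref{U}) and the full MDP are each equivalent to
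\begin{equation}\label{zone}
b_n=o\left(\min\left\{\sigma_n,\ (np_{min}\sigma_n)^{1/3}\log^{2/3}\Big(e+\frac{\sigma_n^2}{np_{min}}\Big)\right\}\right).
\end{equation}
If $np_{min}\to\infty$, the hypothesis on $\log\sigma_n$ is automatic, and $\sigma_n$ may be replaced by $\sqrt{2m_n}$ both in the norming and in (\ref{zone}).
\end{cor}

\begin{rem}
Since $m_np_{min}\le1$, the conditions (\ref{YM}) give $b_n^4=o(np_{min})$ and $b_n^2=o(m_n)$. Hence Corollary \ref{cor} contains the theorem of \cite{YM}. When $np_{min}\to\infty$, it shows that the first condition in (\ref{YM}) can be reduced to $b_n\to\infty$, that the second is necessary, and that the exact replacement for the third is
$$
\frac{n^2m_np_{min}^2}{b_n^6}\,\log^4\Big(e+\frac{m_n}{np_{min}}\Big)\to\infty .
$$
No condition on $p_{max}$ is needed.
\end{rem}

The next theorem goes past the boundary (\ref{zone}). Let $h(x)=(1+x)\log(1+x)-x$.

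\begin{thm}\label{thm2}
Let the cell probabilities be arbitrary, let $t_n>0$, and put
$$
J_n=\min_{0\le y\le t_n}\left\{\frac{(t_n-y)^2}{2\sigma_n^2}+np_{min}\,h\left(\sqrt{\frac{y}{np_{min}}}\right)\right\}.
$$
If $t_n/\sigma_n\to\infty$, $np_{min}t_n/\log^2t_n\to\infty$ and $J_n=o(n\wedge t_n)$, then
$$
\log\pp\left(\chi_n^2-\ee\chi_n^2>t_n\right)=-(1+o(1))J_n .
$$
\end{thm}

\begin{rem}
Suppose that these hypotheses hold for $t_n=b_n\sigma_n$ and that $\Gamma_n/b_n^2\to\kappa\in(0,\infty)$. Then $r^2/2$ in (\ref{U}) is replaced by
$$
\min_{0\le y\le r}\left\{\tfrac12(r-y)^2+\kappa\sqrt y\right\}.
$$
This function is not convex, and it equals $r^2/2$ exactly for $r\le\frac32\kappa^{2/3}$.
\end{rem}

In the examples we take $s_n=\sigma_n$, $b_n\to\infty$ and $b_n^2=o(n)$.

\begin{exa}
Let $p_n(i)$ be proportional to $i^{-\nu}$, $0<\nu<1$, and let $m_n=\lceil n^\mu\rceil$. Then $\lambda\asymp n/m_n$ and $v_n\asymp m_n^2/n$. By Corollary \ref{cor}, (\ref{U}) holds if and only if
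$$
b_n=\begin{cases}
o(n^{\mu/2}), & 0<\mu\le1/2,\\
o(n^{(2-\mu)/6}\log^{2/3}n), & 1/2<\mu\le1,\\
o(n^{1/6}\log^{2/3}n), & \mu>1.
\end{cases}
$$
For $\nu=1/2$ and $\mu=2/3$, the zones of \cite{M22a} and \cite{YM} both end at $n^{1/12}$, while the true zone ends at $n^{2/9}\log^{2/3}n$.
\end{exa}

\begin{exa}
In the same model with $\nu>1$, we have $\lambda\asymp n^{1-\nu\mu}$ and $v_n\asymp m_n/\lambda$. The exact zone is
$$
b_n=\begin{cases}
o(n^{\mu/2}), & 0<\mu\le1/(\nu+1),\\
o(n^{(2-(2\nu-1)\mu)/6}\log^{2/3}n), & 1/(\nu+1)<\mu\le1/\nu,\\
o(n^{(1-(\nu-1)\mu)/6}\log^{2/3}n), & 1/\nu<\mu<1/(\nu-1).
\end{cases}
$$
The conditions (\ref{YM}) can hold only if $\mu<1/(2\nu-1)$.
\end{exa}

\begin{exa}
Let $m_n=n$ and $\lambda_1=n^{-c}$ with $0<c<1$, and let the other cells be equally likely. Then $\sigma_n^2\sim2n$ for every $c$. Nevertheless, by Theorem \ref{thm1}, the exact zone is $b_n=o(n^{(1-2c)/6}\log^{2/3}n)$ for $c\le1/2$, and $b_n=o(\sqrt{\log n})$ for $c>1/2$.
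\end{exa}

\begin{exa}
For the uniform distribution with $m_n\sim n^2/\log n$, condition (\ref{C1}) reads $b_n=o(\log^{5/6}n)$. Conditions (\ref{C2}) and (\ref{C3}) together read $b_n=o(\sqrt{\log n})$. Thus (\ref{C1}) alone is not sufficient in general.
\end{exa}

\section{Proofs of main results}
We usually omit the index $n$, and we number the cells so that $\lambda_1=\lambda$. Inequalities are asserted for all large $n$. Constants $c,C>0$ may depend on fixed parameters, but not on $n$ or $i$. In the lemmas we assume (\ref{stand}), although Lemmas \ref{L1} and \ref{L2} do not use $b^2=o(n)$.

We have $t\to\infty$, $\theta t=b^2$, $\sum_i\lambda_i\alpha_i=0$, $\alpha_1\ge0$, and
\begin{equation}\label{basic}
m\theta^2+\sum_i\lambda_i\alpha_i^2=O(b^2),\qquad \alpha_i\le\beta_i,\qquad |\alpha_i|\vee\beta_i\le\beta_1=\frac{b^2}{\lambda t}.
\end{equation}
Also $1/\lambda\le\lambda a_1^2+2m/n=O(t^2)$, so that $\Gamma\asymp\log t$ when $\lambda t<1$. Hence in all cases
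\begin{equation}\label{ell}
\Gamma\asymp\sqrt{\ell t}\,\log\left(1+\sqrt{t/\ell}\right),\qquad\text{where }\ell=\lambda\vee t^{-1}.
\end{equation}
We shall use that $\frac12x\log(1+x)\le h(x)\le x\log(1+x)$ for $x\ge0$, that $h(x)\le x^2$ for $x\ge-1$, and that $h(x)/x^2$ is decreasing.

\begin{lem}\label{L1}
Relation (\ref{U}) implies (\ref{C1}).
\end{lem}
\begin{proof}
Let $N=n\hat p_n(1)$ and $p=p_{min}\le1/2$. On $\{N=k\}$, with $d=k-\lambda\ge0$,
$$
\chi_n^2=\frac{d^2}{\lambda(1-p)}+\rho\,\tilde\chi^2,\qquad \rho=\frac{n-k}{n-\lambda}\le1 .
$$
Here $\tilde\chi^2$ is the Pearson statistic of the other $n-k$ observations for the probabilities $p_n(i)/(1-p)$, $i\ge2$; this term is absent if $k=n$. Its conditional mean is $m-2$. Its conditional variance is at most
$$
2m+\frac{1-p}{n-k}\sum_{i\ge2}p_n(i)\Big(\frac1{p_n(i)}-m\Big)^2\le2m+\frac v\rho .
$$
Since $(m-2)/(n-\lambda)\le1/\lambda$, we get
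$$
\ee(\chi_n^2\mid N=k)-\ee\chi_n^2\ge\frac{d^2-d}\lambda-1,\qquad \operatorname{Var}(\chi_n^2\mid N=k)\le2m+v=o(t^2).
$$

Fix $r\ge1$ and let $k_0=\lceil\lambda+2+3\sqrt{r\lambda t}\,\rceil$. As $\chi_n^2\le n^2/\lambda$, relation (\ref{U}) forces $\lambda t=o(n^2)$, so $k_0<n$. For $k\ge k_0$ the above difference of means is at least $2rt$. By Chebyshev's inequality,
$$
\pp(\chi_n^2-\ee\chi_n^2>rt)\ge\tfrac12\pp(N\ge k_0).
$$

Now let $d=k_0-\lambda\le3\sqrt r(1+\sqrt{\lambda t})$. Let $Q$ be the binomial law with parameters $n$ and $k_0/n$. Its relative entropy with respect to the law of $N$ is
$$
\mathcal K=\lambda h\Big(\frac d\lambda\Big)+(n-\lambda)h\Big(\frac{-d}{n-\lambda}\Big)\le3d\log\Big(1+\frac d\lambda\Big)\le54r\Gamma .
$$
Here we used $d/(n-\lambda)\le1\wedge(d/\lambda)$ and $1+1/\lambda+\sqrt{t/\lambda}\le(1+\sqrt{t/\lambda})^2$. An integer mean of a binomial law is also its median, so $Q([k_0,n])\ge1/2$. The entropy inequality gives $\frac12\log(1/\pp(N\ge k_0))\le\mathcal K+\log2$. Together with (\ref{U}), this yields $\liminf\Gamma/b^2\ge r/216$, and $r$ is arbitrary.
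\end{proof}

\begin{lem}\label{L2}
Let $B=\beta_1\wedge b^2$. If (\ref{C1}) holds, then $\theta\to0$ and $b\sqrt B=o(\log(1/\theta))$. In particular, $\theta e^{KB}\to0$ for every $K$.
\end{lem}
\begin{proof}
Put $x=b\sqrt B=b^2/\sqrt{\ell t}$. By (\ref{ell}), condition (\ref{C1}) means that $x^{-1}\log(1+x/\theta)\to\infty$. This quantity is at most $1/\theta$. When $\theta\le1$, it is also at most $1+x^{-1}\log(1/\theta)$. Finally, $B\le x$.
\end{proof}

We next introduce a Poisson model. For fixed $\tau\in[1/2,2]$, let $N_1,\dots,N_m$ be independent Poisson variables with means $\tau\lambda_i$. Put
$$
D_i=N_i-\tau\lambda_i,\qquad u_i=\beta_i(D_i^2-N_i),\qquad \eta_i=\alpha_iD_i+u_i,\qquad F_\tau=\sum_i\eta_i .
$$
We have
\begin{equation}\label{u}
u_i=\beta_iN_i(N_i-1)-2\tau\theta N_i+\tau^2\theta\lambda_i\ge-4\theta,
\end{equation}
because $u_i+2\tau\theta=\beta_i\{(D_i-1)^2+N_i-1\}\ge0$. The Poisson moment formulas give
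\begin{equation}\label{mom}
\ee u_i=0,\qquad \ee u_i^2=2\tau^2\theta^2,\qquad \ee u_i^4\le C\beta_i^4(\lambda_i^2+\lambda_i^4).
\end{equation}
For the last bound, use (\ref{u}) if $\lambda_i\le1$, and $\ee D_i^8+\ee N_i^4\le C\lambda_i^4$ otherwise. In particular, $\sum_i\ee\eta_i^2=O(b^2)$. The Chernoff bounds are
\begin{equation}\label{cher}
\pp(|D_i|\ge d)\le2e^{-\tau\lambda_ih(d/(\tau\lambda_i))},\qquad \pp(D_i\le-d)\le e^{-d^2/(2\tau\lambda_i)}.
\end{equation}
We call a sequence $\zeta_n$ \emph{negligible} if $b^{-2}\log\pp(|\zeta_n|>\delta b^2)\to-\infty$ for every $\delta>0$. Set
$$
P(r)=\pp(\chi_n^2-\ee\chi_n^2>rt),\qquad Q_\tau(r)=\pp(F_\tau>rb^2).
$$
The following comparison loses no power of $n$. This is why $b$ may grow arbitrarily slowly.

\begin{lem}\label{L3}
Let $\theta\to0$ and $0<r'<r<R$. There are $\delta_n>0$ with $b^{-2}\log\delta_n\to-\infty$ such that
\begin{align*}
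P(r)&\le C\{Q_\tau(r')+Q_\tau(R)^{1/2}\}+\delta_n&&\text{if }\tau>1,\\
Q_\tau(r)&\le C\{P(r')+P(R)^{1/2}\}+\delta_n&&\text{if }\tau<1 .
\end{align*}
The same inequalities hold for the lower tails.
\end{lem}
\begin{proof}
Extend the sample to an i.i.d.\ sequence $X_1,X_2,\dots$, and consider the martingale
$$
W_k=\sum_{j\le k}a_{X_j}+\frac2n\sum_{l<j\le k}\left(\frac{\ii\{X_j=X_l\}}{p_n(X_j)}-1\right).
$$
Then $W_n=\chi_n^2-\ee\chi_n^2$ and $\ee W_k^2=kv/n+2k(k-1)(m-1)/n^2$. Let $M$ be an independent Poisson variable with mean $\tau n$. Realize the $N_i$ as the cell counts of $X_1,\dots,X_M$. By (\ref{u}),
$$
F_\tau-\theta W_M=\theta\,\frac{(M-\tau n)^2-M}n .
$$
This difference is $o(b^2)$ on $\{|M-\tau n|\le Kb\sqrt n\}$. Since $b^2=o(n)$, the complement has probability at most $2e^{-K^2b^2/5}$. So the difference is negligible. After a slight change of $r',r,R$, we may therefore replace $F_\tau/b^2$ by $W_M/t$.

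Both $\zeta=W_n/t$ and $\zeta=W_M/t$ satisfy $\ee\zeta^2\le1$. For $f(x)=(x-r')^+$, it follows that
$$
(r-r')\ii\{\zeta>r\}\le f(\zeta),\qquad \ee f(\zeta)\le R\,\pp(\zeta>r')+\pp(\zeta>R)^{1/2}.
$$
As $f$ is convex, $\ee f(W_k/t)$ is nondecreasing in $k$. Hence
\begin{gather*}
\pp(M\ge n)\,\ee f(W_n/t)\le\ee f(W_M/t),\\
\ee[f(W_M/t);M\le n]\le\ee f(W_n/t).
\end{gather*}
Finally, $\pp(M\ge n)\to1$ if $\tau>1$, and $\pp(M>n)\le e^{-cn}$ if $\tau<1$. For the lower tails, use $-W_k$.
\end{proof}

In the next three lemmas we assume that
\begin{equation}\label{H}
\theta\to0,\qquad \Gamma/b^2\to\kappa\in(0,\infty],\qquad \lambda t\to\infty\ \text{ if }\kappa<\infty,
\end{equation}
and that, for all $\eps,K>0$,
\begin{equation}\label{P}
\sum_{\alpha_i>\eps}\lambda_ie^{K(\alpha_i\wedge b^2)}+\sum_{\beta_i>\eps}\lambda_i^2e^{K(\beta_i\wedge b^2)}=o(b^2).
\end{equation}

\begin{lem}\label{L4}
Let $0<\gamma<K\wedge\kappa$ and $\psi(u)=\min\{Ku,\gamma b\sqrt u,Kb^2\}$ for $u\ge0$. Then, for every $\eps>0$,
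$$
\sum_i\ee\left[e^{\psi(u_i)};\,u_i>\eps\right]=o(b^2).
$$
\end{lem}
\begin{proof}
Let $H_\tau(x,y)=\tau x\,h(\tau^{-1}\sqrt{y/x})$. This function increases in $x$ and in $y$, while $H_\tau(x,y)/y$ decreases in $y$. Since $u_i\le\beta_iD_i^2$, (\ref{cher}) gives
\begin{equation}\label{tail}
\pp(u_i>u)\le2\exp\{-H_\tau(\lambda_i,u/\theta)\},\qquad u>0.
\end{equation}
For each fixed $y>0$,
\begin{equation}\label{Hlim}
H_\tau(\ell,yt)/b^2\to\kappa\sqrt y .
\end{equation}
For $\kappa=\infty$ this follows from (\ref{ell}). For $\kappa<\infty$ we have $\ell=\lambda$, and $\Gamma/t\to0$ forces $t/\lambda\to\infty$. Then (\ref{Hlim}) follows from $h(x)\sim x\log x$.

By (\ref{Hlim}) and monotonicity, $H_\tau(\ell,yt)\ge\gamma\sqrt y\,b^2$ simultaneously for all $y$ in $[(\gamma/K)^2,(K/\gamma)^2]$. The monotonicity properties then give the lower bound $Kyb^2$ to the left of this interval, and $Kb^2$ to its right. Thus $H_\tau(\ell,u/\theta)\ge\psi(u)$ for all $u>0$.

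Choose $1<q<q'$ with $q'\gamma<\kappa$. The last conclusion also holds for $q'\psi$, which has the same form as $\psi$. By (\ref{tail}),
\begin{equation}\label{unif}
\ee e^{q\psi(u_i^+)}\le C
\end{equation}
for all cells with $\lambda_i\ge1/t$. If $\lambda_i<1/t$, then $\beta_i>b^2$, and (\ref{P}) gives $\pp(N_i\ge2)\le2\lambda_i^2\le e^{-qKb^2}$. On $\{N_i\le1\}$ we have $u_i\le4\theta\lambda_i$. So (\ref{unif}) holds for every cell. By H\"older's inequality, with $c=1-1/q$,
\begin{equation}\label{hold}
\ee[e^{\psi(u_i^+)};E]\le C\,\pp(E)^c\qquad\text{for every event }E .
\end{equation}

Fix $A$ with $c\sqrt{A\eps}>3$ and an integer $k$ with $ck\ge3$. If $\lambda_i\ge A\theta$, then
$$
H_\tau(\lambda_i,\eps/\theta)\ge H_\tau(A\theta,\eps/\theta)\sim\sqrt{A\eps}\,\log(1/\theta).
$$
By (\ref{tail}) and (\ref{hold}), such a cell contributes $O(\theta^3)$ to the sum. If $\lambda_i<A\theta$, then $u_i>\eps$ forces $N_i\ge2$. The event $\{N_i\ge k\}$ has probability at most $(2A\theta)^k$, so it contributes $O(\theta^3)$. The event $\{2\le N_i<k\}$ contributes at most $2\lambda_i^2e^{Kk^2(\beta_i\wedge b^2)}$, where $\beta_i>1/A$. The lemma follows from (\ref{P}) and $m\theta^3=o(b^2)$.
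\end{proof}

Put $\phi(x)=e^x-1-x$ and $\bar u_i=u_i\ii\{u_i\le1\}$. By (\ref{u}), $|\bar u_i|\le1$.

\begin{lem}\label{L5}
Fix $z\in\rr$. Choose $\bar\alpha_i\in\{0,\alpha_i\}$ with $z\bar\alpha_i\le|z|$, and let $S_i=\bar\alpha_iD_i+\bar u_i$ and $S=\sum_iS_i$. Then
$$
\log\ee e^{zS}=\tau\sum_i\lambda_i\phi(z\bar\alpha_i)+z^2\tau^2\theta^2g_n+o(b^2).
$$
\end{lem}
\begin{proof}
Let $u_i^\circ=u_i\ii\{\beta_i\le1\}$. We first show that
\begin{equation}\label{three}
\sum_i\left(|\ee\bar u_i|+\ee|\bar u_i|^3+\ee(\bar u_i-u_i^\circ)^2\right)=o(b^2).
\end{equation}
We know that $\sum_i\ee u_i^2=O(b^2)$, and Lemma \ref{L4} gives $\sum_i\pp(u_i>\eps)=o(b^2)$. For the first term, apply the Cauchy--Schwarz inequality to $|\ee\bar u_i|=\ee[u_i;u_i>1]$. For the second, use $\ee|\bar u_i|^3\le\eps\,\ee u_i^2+\pp(u_i>\eps)$. If $\beta_i\le1$, the third term equals $\ee[u_i^2;u_i>1]$. Here $\ee u_i^4\le C\theta^2$ by (\ref{mom}), so Cauchy--Schwarz applies again. If $\beta_i>1$, then $\lambda_i<\theta$, and (\ref{u}) gives $\ee\bar u_i^2\le C\theta^3+2\lambda_i^2$. These bounds sum to $o(b^2)$ by (\ref{P}).

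Put $Y_i=e^{z\bar u_i}-1$. Then $|\ee Y_i|+\ee Y_i^2\le C\theta^2$. By (\ref{mom}) and (\ref{three}),
\begin{equation}\label{Y}
\sum_i\ee Y_i=z^2\tau^2\theta^2g_n+o(b^2),\qquad \sum_i\ee(Y_i-zu_i^\circ)^2=o(b^2).
\end{equation}
Let $Z_i=\exp\{z\bar\alpha_iD_i-\tau\lambda_i\phi(z\bar\alpha_i)\}$. By independence,
$$
\log\ee e^{zS}=\tau\sum_i\lambda_i\phi(z\bar\alpha_i)+\sum_i\log(1+\ee Z_iY_i).
$$
Under the density $Z_i$, the variable $N_i$ is Poisson with mean $\tau\lambda_ie^{z\bar\alpha_i}$. With $\omega_i=\tau\lambda_i(e^{z\bar\alpha_i}-1)^2$, we therefore have
$$
\ee(Z_i-1)^2=e^{\omega_i}-1,\qquad \ee Z_iu_i=\tau\theta\omega_i,\qquad \sum_i\omega_i=O(b^2).
$$

Fix $T>0$. There are $O(b^2/T)$ cells with $\omega_i>T$. For each of them, $|\log(1+\ee Z_iY_i)|\le|z|$ and $|\ee Y_i|\le1$. For the other cells, $|\ee Z_iY_i|\le C_T\theta$ and
$$
|\ee Z_iY_i-\ee Y_i|\le|z|\tau\theta\omega_i+C_T\sqrt{\omega_i}\,\{\ee(Y_i-zu_i^\circ)^2\}^{1/2}.
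$$
The right side sums to $o(b^2)$ by (\ref{Y}). In particular, the sum of $|\ee Z_iY_i|$ over these cells is $O(b^2)$, and the sum of the squares is $o(b^2)$. Hence
$$
\limsup_{n\to\infty}\frac1{b^2}\Big|\sum_i\log(1+\ee Z_iY_i)-\sum_i\ee Y_i\Big|\le\frac CT,
$$
with $C$ independent of $T$. Let $T\to\infty$ and use (\ref{Y}).
\end{proof}

On the compact interval $[-\infty,1]$, consider the measures
$$
G_n=\frac1{b^2}\sum_{\alpha_i\le1}\lambda_i\alpha_i^2\,\delta_{\alpha_i}.
$$
By (\ref{basic}), every subsequence has a further subsequence along which
\begin{equation}\label{sub}
G_n\to G\ \text{ weakly},\qquad 2g_n/s^2\to w<\infty .
\end{equation}
By (\ref{P}), $G((0,1])=0$. For $z>0$, the function $\phi(zx)/x^2$ extends continuously to $[-\infty,1]$, with values $0$ at $-\infty$ and $z^2/2$ at $0$. For $z\ge0$ and $r>0$, define
$$
\Lambda_\tau(z)=\tau\int_{(-\infty,0]}\frac{\phi(zx)}{x^2}\,G(dx)+\frac{\tau^2wz^2}2,
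$$
$$
\Lambda_\tau^*(x)=\sup_{z\ge0}\{zx-\Lambda_\tau(z)\},\qquad
I_\tau(r)=\inf_{0\le y\le r}\{\Lambda_\tau^*(r-y)+\kappa\sqrt y\},
$$
with the convention $\infty\cdot0=0$. The function $I_\tau$ is nondecreasing. It tends to infinity, since $\Lambda_\tau(z)\le Cz^2$.

\begin{lem}\label{L6}
Assume (\ref{H}), (\ref{P}) and (\ref{sub}). For $0<r'<r<r''$,
$$
-I_1(r'')\le\liminf_{n\to\infty}\frac{\log P(r)}{b^2}\le\limsup_{n\to\infty}\frac{\log P(r)}{b^2}\le-I_1(r').
$$
\end{lem}
\begin{proof}
It suffices to prove these bounds for $Q_\tau$ and $I_\tau$. Indeed, comparing $\Lambda_\tau$ with $\tau^2\Lambda_1$ gives $I_\tau(r)\ge I_1(r/\tau^2)$ for $\tau>1$, and the reverse inequality for $\tau<1$. Lemma \ref{L3}, with $R\to\infty$ and $\tau\to1$, then yields first the upper bound for $P$ and next the lower bound.

Take $\bar\alpha_i=\alpha_i\ii\{\alpha_i\le1\}$. By Lemma \ref{L5}, $b^{-2}\log\ee e^{zS}\to\Lambda_\tau(z)$ for $z\ge0$. Write $F_\tau=S+V+\Delta$, where $V=\sum_iV_i$, $V_i=u_i\ii\{u_i>1,D_i>0\}$, and
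$$
\Delta=\sum_{\alpha_i>1}\alpha_iN_i-\tau\sum_{\alpha_i>1}\lambda_i\alpha_i+\sum_iu_i\ii\{u_i>1,D_i\le0\}.
$$

\emph{Step 1: $\Delta$ is negligible.} Let $0<\delta<1$. If the first sum exceeds $\delta b^2$, it still does so when each $\alpha_i$ is replaced by $\alpha_i\wedge b^2$. For every $K$, by (\ref{P}), this has probability at most
$$
\exp\Big\{-K\delta b^2+\tau\sum_{\alpha_i>1}\lambda_ie^{K(\alpha_i\wedge b^2)}\Big\}=e^{-K\delta b^2+o(b^2)}.
$$
The second sum is $o(b^2)$ by (\ref{basic}), (\ref{P}) and Cauchy--Schwarz. By (\ref{cher}), $\pp(u_i>u,D_i\le0)\le e^{-u/(4\theta)}$. So for every $K$, the logarithmic moment generating function of the third sum at $K$ is at most $2me^{K-1/(4\theta)}=o(b^2)$. These estimates remain valid if some cells are omitted.

\emph{Step 2: the upper bound.} Take $\psi$ as in Lemma \ref{L4}; it is concave and hence subadditive. Let $R=(K/\gamma)^2$ and $\Omega=\{\max_iu_i\le Rb^2\}$. By Lemma \ref{L4}, $\pp(\Omega^c)\le b^2e^{-Kb^2}$.

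On $\{V_i>0\}$ we have $S_i=\bar\alpha_iD_i\le2\sqrt{u_i}$. This is clear if $D_i\le2$. If $D_i>2$, it follows from $\bar\alpha_i\le1\wedge\beta_i\le\sqrt{\beta_i}$ and
$$
u_i=\beta_i(D_i^2-D_i)-\tau\theta\ge\tfrac12\beta_iD_i^2-u_i .
$$
Fix $z\ge0$ and $q>1$ with $q\gamma<\kappa$. On $[0,Rb^2]$ we have $\psi(u)\ge Ku/R$, and so $2z\sqrt u+\psi(u)\le q\psi(u)+C$. Also $\ee e^{zS_i}\ge e^{-4z\theta}\ge1/2$ by Jensen's inequality. Thus, by Lemma \ref{L4},
\begin{align*}
\ee[e^{zS+\psi(V)};\Omega]
&\le\prod_i\left(\ee e^{zS_i}+C\,\ee[e^{q\psi(u_i)};u_i>1]\right)\\
&\le e^{o(b^2)}\,\ee e^{zS}.
\end{align*}
Apply Markov's inequality, with $z=0$ if $x=0$ below. Let $K\to\infty$, then $\gamma\uparrow\kappa$, and optimize over $z$. For $x,y\ge0$ we obtain
$$
\limsup_{n\to\infty}b^{-2}\log\pp(S^+\ge xb^2,\,V\ge yb^2)\le-\Lambda_\tau^*(x)-\kappa\sqrt y .
$$
The event $\{S+V>\frac12(r+r')b^2\}$ is covered by a fixed finite number of such events with $x+y=r'$. With Step 1, this proves the upper bound.

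\emph{Step 3: the lower bound.} We claim that, for $x\ge0$ and $\delta>0$,
\begin{equation}\label{low}
\liminf_{n\to\infty}b^{-2}\log\pp(F_\tau>(x-\delta)b^2)\ge-\Lambda_\tau^*(x).
\end{equation}
For $x=0$ this follows from Chebyshev's inequality. Let $x>0$ with $\Lambda_\tau^*(x)<\infty$. The derivative $\Lambda_\tau'$ is continuous, vanishes at $0$ and has supremum at least $x$. So there is $z>0$ with $x-\delta/2<\Lambda_\tau'(z)\le x$. Under the law with density $e^{zS}/\ee e^{zS}$, Chernoff's bound gives $S/b^2\to\Lambda_\tau'(z)$ in probability. Changing the measure back, we get
$$
\liminf_{n\to\infty}b^{-2}\log\pp(S>(x-\delta/2)b^2)\ge\Lambda_\tau(z)-z\Lambda_\tau'(z)\ge-\Lambda_\tau^*(x).
$$
As $V\ge0$ and $\Delta$ is negligible, (\ref{low}) follows. This settles the case $\kappa=\infty$, and the term $y=0$ in the definition of $I_\tau$.

Now let $\kappa<\infty$ and $y>0$. Since $\lambda\bar\alpha_1^2\le\lambda\beta_1=\theta$, we have $\log\ee e^{zS_1}=O(1)$. Hence (\ref{low}) also holds for $F_\tau-\eta_1$, which is independent of $\eta_1$. Take $y'>y$ and $k=\lceil\sqrt{y'\lambda t}\,\rceil$. Then $k\to\infty$ and $k/\lambda\to\infty$. On $\{N_1=k\}$ we have $\eta_1\ge u_1\sim y'b^2$. By Stirling's formula,
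$$
-\log\pp(N_1=k)\sim k\log(k/\lambda)\sim\kappa\sqrt{y'}\,b^2 .
$$
Combine this with (\ref{low}) for $F_\tau-\eta_1$, taking $x=r''-y$ and $\delta=r''-r$, and let $y'\downarrow y$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
\emph{Step 1: (\ref{U}) implies (\ref{C1}) and (\ref{P}).} Lemmas \ref{L1} and \ref{L2} give (\ref{C1}) and $\theta\to0$. Take $\tau=1/2$. By Lemma \ref{L3}, for each $r>0$ and all large $n$,
\begin{equation}\label{half}
2Q_{1/2}(r)\le e^{-r^2b^2/4}.
\end{equation}
Fix $\eps>0$ and let $B=\beta_1\wedge b^2$. If $B<\eps$, the sums in (\ref{P}) are empty. Otherwise let $x\in[\eps,B]$; the following estimates are uniform in $x$.

Put $A_i=\{N_i\ge1,\ \eta_i\ge x/2\}$ if $\beta_i\ge x$, and $A_i=\emptyset$ otherwise. Let $\pi=\sum_i\pp(A_i)$. We have $\pp(A_i)\le\theta/\eps\le1/2$, and therefore
$$
\ee(\eta_i\mid A_i^c)\ge-\frac4\eps\,\ee\eta_i^2,\qquad \ee(\eta_i^2\mid A_i^c)\le2\,\ee\eta_i^2 .
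$$
Given all the indicators of the $A_i$, the $\eta_i$ are still independent. So with conditional probability at least $1/2$, the cells in which $A_i$ fails contribute at least $-C_\eps b^2$ to $F_{1/2}$. Take $r>C_\eps\vee1$ with $e^{-r\eps/20}\le1/2$, and let $k=\lceil4rb^2/x\rceil\le5rb^2/x$. By (\ref{half}),
$$
\pp(\text{at least $k$ of the $A_i$ occur})\le e^{-r^2b^2/4}\le e^{-krx/20}.
$$

If $\pi\ge2k\theta/\eps$, we can form $k$ disjoint groups of cells such that the sum of $\pp(A_i)$ over each group lies in $[\pi/(2k),\pi/k]$. The probability on the left is then at least $(1-e^{-\pi/(2k)})^k$, which gives $\pi\le4ke^{-rx/20}$. In either case,
$$
\pi\le4k\left(e^{-rx/20}+\theta/\eps\right).
$$

By (\ref{u}), $A_i\supset\{N_i=1\}$ if $\alpha_i\ge x$. Likewise $A_i\supset\{N_i=2\}$ if $\beta_i\ge x$ and $\alpha_i\ge-\beta_i/2$. If $\beta_i\ge x$ and $\alpha_i<-\beta_i/2$, then $\lambda_i^2\le4\theta\eps^{-3}\lambda_i\alpha_i^2$. With (\ref{basic}), it follows that
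$$
f(x):=\sum_{\alpha_i\ge x}\lambda_i+\sum_{\beta_i\ge x}\lambda_i^2\le C_\eps'\,rb^2\left(e^{-rx/20}+\theta\right),
$$
where $C_\eps'$ does not depend on $r$. The left side of (\ref{P}) is at most
$$
e^{K\eps}f(\eps)+\int_\eps^BKe^{Kx}f(x)\,dx .
$$
Divide by $b^2$ and let $n\to\infty$, using $\theta e^{KB}\to0$ from Lemma \ref{L2}. Then let $r\to\infty$. This proves (\ref{P}).

\emph{Step 2: proof of {\rm(i)}.} In both directions we may now assume (\ref{C1}) and (\ref{P}). By Lemma \ref{L2}, (\ref{H}) holds with $\kappa=\infty$, so $I_1=\Lambda_1^*$. By Lemma \ref{L6}, (\ref{U}) holds if and only if every subsequential limit in (\ref{sub}) has $\Lambda_1^*(r)=r^2/2$ for all $r>0$. By convex duality, this means $\Lambda_1(z)=z^2/2$ for all $z\ge0$. We have $\Lambda_1(0)=\Lambda_1'(0)=0$ and
$$
\Lambda_1''(z)=w+\int_{(-\infty,0]}e^{zx}\,G(dx).
$$
Thus (\ref{U}) holds if and only if every subsequential limit satisfies
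\begin{equation}\label{G}
G((-\infty,0))=0,\qquad G(\{0\})+w=1 .
\end{equation}
The first equality holds for all limits exactly when
$$
\frac1{b^2}\sum_{\alpha_i<-\eps}\lambda_i=\int_{[-\infty,-\eps)}x^{-2}\,G_n(dx)\to0\qquad\text{for every }\eps>0 .
$$
This is the part of (\ref{C2}) not contained in (\ref{P}). When it holds, $G_n([-1,1])\to G(\{0\})$ along each subsequence in (\ref{sub}). The second equality then holds for all limits exactly when (\ref{C3}) does.

\emph{Step 3: proof of {\rm(ii)}.} The full MDP is equivalent to (\ref{U}) together with its analogue for the lower tail. By (i), we may assume (\ref{C1})--(\ref{C3}) in both directions. By Lemma \ref{L4} and subadditivity,
$$
\pp\Big(\sum_i(u_i-\bar u_i)>\delta b^2\Big)\le e^{-\psi(\delta b^2)+o(b^2)}.
$$
As $\gamma$ and $K$ can be arbitrarily large, $\sum_i(u_i-\bar u_i)$ is negligible.

Suppose that the stronger form of (\ref{C2}) holds, and take $\bar\alpha_i=\alpha_i\ii\{|\alpha_i|\le1\}$. Step 1 of Lemma \ref{L6} now applies to both signs of $\alpha_i$, so $F_\tau-S$ is negligible. Along a subsequence as in (\ref{sub}), Lemma \ref{L5} and (\ref{G}) give
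$$
b^{-2}\log\ee e^{zS}\to\tfrac12\left(\tau G(\{0\})+\tau^2w\right)z^2\qquad\text{for all }z\in\rr .
$$
By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $S/b^2$ satisfies the large deviation principle with the corresponding Gaussian rate function, and hence so does $F_\tau/b^2$. Lemma \ref{L3} with $\tau\to1$ gives the required lower tail.

Conversely, suppose that the full MDP holds, and take $\tau=1/2$. By Lemma \ref{L3}, and by Lemma \ref{L5} with all $\bar\alpha_i=0$, both $\pp(F_{1/2}<-rb^2)$ and $\pp(\sum_iu_i>rb^2)$ are eventually at most $e^{-cr^2b^2}$, with $c$ independent of $r$. With a smaller $c$, the same is true of $\pp(L<-rb^2)$, where $L=\sum_i\alpha_iD_i$.

For $x\in[\eps,b^2]$, the number of observations in the cells with $\alpha_i\le-x$ is Poisson with mean $\pi=\frac12\sum_{\alpha_i\le-x}\lambda_i$. If this number is at least $k=\lceil4rb^2/x\rceil$, these cells contribute at most $-kx+Cb^2/\eps$ to $L$. Independently, the other cells contribute at most $b^2$ with probability at least $1/2$. For large $r$, therefore,
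$$
(1-e^{-\pi/k})^k\le2\,\pp(L<-rb^2).
$$
As in Step 1, this gives $\pi\le C_\eps rb^2e^{-c'rx}$ uniformly in $x$. Integrating over $[\eps,b^2]$ as before and letting $r\to\infty$, we get $\sum_{\alpha_i<-\eps}\lambda_ie^{K(|\alpha_i|\wedge b^2)}=o(b^2)$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor}}]
The full MDP implies (\ref{U}), which implies (\ref{C1}) by Lemma \ref{L1}. Assume (\ref{C1}). By Lemma \ref{L2}, $b=o(\sigma)$. Moreover $\beta_1=b/(\lambda\sigma)\to0$. Otherwise, along a subsequence, $\lambda\sigma=O(b)$ and, by Lemma \ref{L2}, $b=o(\log\sigma)$, contrary to the hypothesis.

From $\sigma^2\le2m+m/\lambda$ and $m\lambda\le n$ we get $(1\wedge\lambda)^2\sigma^2\le3n$. So $b^2=o(n)$, and (\ref{stand}) holds. By (\ref{basic}), the sums in (\ref{C2}) are eventually empty, and (\ref{C3}) reads $2m+v\sim\sigma^2$. This is true because $\sigma\to\infty$ and
\begin{equation}\label{var}
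0\le2m+v-\sigma^2\le2+2m/n .
\end{equation}
Theorem \ref{thm1} now gives the full MDP.

It remains to identify (\ref{C1}) with (\ref{zone}). Put
\begin{equation}\label{Gp}
\Gamma'=\sqrt{\lambda t}\,\log\left(1+\sqrt{t/\lambda}\right)\asymp\min\left\{t,\ \sqrt{\lambda t}\,\log(e+t/\lambda)\right\}.
\end{equation}
We have $\Gamma'\le\Gamma$, and (\ref{C1}) implies $\lambda t=b^2/\beta_1\to\infty$. So (\ref{C1}) is equivalent to $\Gamma'/b^2\to\infty$. With $x=t/\lambda$ and $X=\sigma^2/\lambda$, this means
$$
\frac b\sigma=\frac xX\to0,\qquad \frac{b^3}{\lambda\sigma}=\frac{x^3}{X^2}=o\left(\log^2(e+x)\right).
$$
Here $\log(e+x)$ may be replaced by $\log(e+X)$. Indeed, the two are comparable if $x^2\ge X$, and otherwise $x^3/X^2\le x/X\to0$. This gives (\ref{zone}).

If $\lambda\to\infty$, then $v\le m/\lambda=o(m)$, so $\sigma^2\asymp m$. With either norming, each of the assertions forces $m\to\infty$, by Lemmas \ref{L1} and \ref{L2} or directly. Hence $\sigma^2\sim2m$, and the two normings are interchangeable.
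\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
The quantity $\Gamma$ depends only on $\lambda$ and $t$. Since $t\to\infty$ and $\lambda t\to\infty$, (\ref{Gp}) gives $\Gamma\asymp H_1(\lambda,t)\to\infty$. Define
$$
b^2=\min\{t^2/\sigma^2,\ \Gamma\},\qquad s=t/b\ge\sigma .
$$
Then $b\to\infty$ and
\begin{equation}\label{J}
\frac{J_n}{b^2}=\min_{0\le y\le1}\left\{\frac{s^2}{2\sigma^2}(1-y)^2+\frac{H_1(\lambda,yt)}{b^2}\right\}.
\end{equation}
As $H_1(\lambda,yt)\ge yH_1(\lambda,t)$ for $y\le1$, we have $J_n\asymp b^2$. Hence $b^2=o(n)$ and $\theta=b^2/t\to0$. Furthermore,
$$
\beta_1\le\frac{\Gamma}{\lambda t}\le\frac{2\log(1+t)}{\sqrt{\lambda t}}\to0,
$$
so (\ref{P}) holds.

Pass to a subsequence along which (\ref{sub}) holds, $\sigma^2/s^2\to\varrho\in[0,1]$ and $\Gamma/b^2\to\kappa\in[1,\infty]$. Then $\varrho=1$ or $\kappa=1$. By (\ref{basic}) and (\ref{var}), $\Lambda_1(z)=\varrho z^2/2$. Thus
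$$
I_1(r)=\min_{0\le y\le r}\left\{\frac{(r-y)^2}{2\varrho}+\kappa\sqrt y\right\},
$$
to be read as $\sqrt r$ if $\varrho=0$ and as $r^2/2$ if $\kappa=\infty$. This function is continuous, positive and finite for $r>0$. Lemma \ref{L6} gives $b^{-2}\log P(1)\to-I_1(1)$.

If $\kappa<\infty$, the convergence in (\ref{Hlim}) is uniform on $[0,1]$ by monotonicity, so (\ref{J}) tends to $I_1(1)$. If $\kappa=\infty$, the bound $H_1(\lambda,yt)\ge yH_1(\lambda,t)$ shows that (\ref{J}) tends to $1/2=I_1(1)$. Every subsequence therefore has a further subsequence along which $J_n^{-1}\log P(1)\to-1$, which proves the theorem.
\end{proof}

\end{document}
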